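# HALF THE DERIVATIVES SUFFICE FOR CONTINUUM SHAPLEY INTERACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactions between regions of a continuous domain can be defined as limits of the Faithful Shapley Interaction Index (FSII) on refining meshes. At order $\ell$, this limit is known to exist for games with $\ell$ continuous derivatives. At order one, however, Neyman showed that games $f\circ\mu$ with a single probability measure $\mu$ may even jump. In this work, we determine how much smoothness such games need at higher orders. For continuous $f$ that is smooth near the endpoints, the limit exists if and only if two Fourier transforms, those of the even and odd parts of $f$, decay at explicit rates. The faster rate is $o(|\xi|^{-\ell/2})$. For $\ell\ge4$ nothing else is assumed, and for $\ell\le3$ we assume bounded variation. As a consequence, Neyman's theorem fails for pairs, a ReLU game has a limit exactly up to order three, and a Cantor game has pair interactions exactly when its inverse contraction ratio is not a Pisot number.

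## 1 INTRODUCTION

An attribution on a continuous domain should not depend on the mesh used to compute it. Anonymous (2026) establishes this for the FSII of maximum order $\ell$, provided the game is a $C^\ell$ function of finitely many non-atomic measures. The assumption looks natural, because the limit is an integral of an $\ell$-th derivative.

For a game $f\circ\mu$ with one measure, though, the derivatives can be integrated away. The pair interaction of two regions $S_1,S_2$ is

$$\mu(S_1)\mu(S_2)\int_0^1 f''(t)\,6t(1-t)\,dt=\mu(S_1)\mu(S_2)\Big(6f(0)+6f(1)-12\int_0^1f\Big).$$

The right side makes sense for every bounded Borel $f$, and the same happens at every order. We therefore ask: **for which $f$ do the finite interactions actually converge?**

Our contributions are as follows:

(i) We give a necessary and sufficient condition (Theorem 2). It asks for $\ell/2$ derivatives, measured by Fourier decay.

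(ii) For pairs, we find the counterpart of Neyman's theorem. For continuous $f$ of bounded variation, smooth near the endpoints, the limit exists exactly when the derivative of the even part is a Rajchman measure.

(iii) We show that the critical Hölder exponent is $\ell/2$ for one measure and $\ell$ for two (Corollary 6). At $\ell=1$ this yields asymptotic values for games of unbounded variation.

## 2 RELATED WORK

**Asymptotic values.** Kannai (1966) introduced the asymptotic value, and Aumann & Shapley (1974) developed its theory. Neyman (1981) proved that $f\circ\mu$ has one whenever $f$ has bounded variation and is continuous at $0$ and $1$. He also showed by example that bounded variation cannot simply be dropped. We use the underlying renewal theorem (Neyman, 1982) for first-order terms. To our knowledge, the Hölder threshold $1/2$ is new.

**Shapley interactions.** The FSII is due to Tsai et al. (2023). The closest work to ours is Anonymous (2026), whose mixture representation and smooth limit are our starting point. Fumagalli et al. (2026) show that Shapley regression separates into even and odd parts. Our Lemma 13 is a form of that observation.

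**Fourier methods.** A finite signed measure is *Rajchman* if its Fourier transform vanishes at infinity (Lyons, 1995). Erdős (1939) and Salem (1943) decided which Cantor measures of constant ratio have this property. The integral in Lemma 8(iii) comes from the potential theory of Lévy processes (Kesten, 1969). Band-limited majorants for concentration bounds go back to Esseen (1966), and Section A.5 selects frequencies in the manner of Pólya peaks.

## 3 BACKGROUND

### 3.1 Scalar measure games

Let $\mu$ be a non-atomic probability measure on $(\Omega,\mathcal C)$, let $f:[0,1]\to\mathbb R$ be bounded and Borel, and put $v(S)=f(\mu(S))$. Additive constants in $f$ play no role. A partition $\pi=\{B_1,\dots,B_n\}$ has weights $p_c=\mu(B_c)$ and mesh $\delta=\max_cp_c$. It defines the finite game $v_\pi(V)=f(p(V))$, where $p(V)=\sum_{c\in V}p_c$.

The FSII $(\mathcal E_T(v_\pi,\ell))_{|T|\le\ell}$ gives the best approximation $v_\pi(V)\approx\sum_{T\subseteq V}\mathcal E_T$ that is exact at $\emptyset$ and $[n]$, in least squares with weights $[\binom n{|V|}|V|(n-|V|)]^{-1}$.

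Let $U_c$ be independent uniform arrival times in $[0,1]$, and put $\zeta_c=\mathbb 1[U_c\le t]$ and $X_t=\sum_cp_c\zeta_c$. An expectation such as $\mathbb Ef(X_t)$ extends to a multilinear function of individual inclusion probabilities $t_c$ (Owen, 1972). We write $\partial_a=\partial/\partial t_a$ and $\partial_S=\sum_{a\in S}\partial_a$, evaluated at $t_c\equiv t$. A union of cells is identified with its index set. Finally, $\tau=t(1-t)$ and $\hat f(\xi)=\int f(x)e^{-i\xi x}dx$.

### 3.2 Mixtures and the smooth limit

We use two results of Anonymous (2026, Def. 4, Thm. 5, Lemma 11, Cor. 17). First, for $1\le|T|=k\le\ell$,

$$\mathcal E_T(v_\pi,\ell)=\int_0^1w(t)\Big(\prod_{a\in T}\partial_a\Big)\mathbb Ef(X_t)\,dt.\tag{1}$$

Here $w=w_k^{(\ell)}$ is a polynomial of degree $k+\ell-2$ with integral $1$. It is divisible by $t^{k-1}$, and its $r$-th moment is $O(r^{-k})$. Second, for pairwise disjoint unions of cells $S_1,\dots,S_k$, put

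$$A_\pi(f):=\sum_{a_1\in S_1}\cdots\sum_{a_k\in S_k}\mathcal E_{\{a_1,\dots,a_k\}}(v_\pi,\ell).$$

If $f\in C^k$, then $A_\pi(f)\to\prod_j\mu(S_j)\int_0^1f^{(k)}w\,dt$ as $\delta\to0$.

A polynomial with a zero of exact order $j$ at $1$ has moments of exact order $r^{-j-1}$. Hence **$w$ is divisible by $\tau^{k-1}$**, and $w_k^{(k)}$ is a positive multiple of $\tau^{k-1}$. Integration by parts turns the smooth limit into

$$\Lambda(f):=(-1)^k\prod_{j=1}^k\mu(S_j)\Big(\int_0^1f\,\partial_t^kw\,dt-\big[f\,\partial_t^{k-1}w\big]_0^1\Big),\tag{2}$$

which is continuous in the supremum norm.

**Definition 1 (Continuum FSII, after Anonymous (2026)).** A sequence of partitions is *admissible* for $S_1,\dots,S_k$ if each refines the previous one, each $S_j$ is a union of cells, and the mesh tends to $0$. We call $f$ *$(k,\ell)$-convergent* if, for all pairwise disjoint $S_1,\dots,S_k$, the sums $A_\pi(f)$ have a common finite limit along all admissible sequences. We say that $f$ *has a continuum FSII of order $\ell$* if this holds for all $k\le\ell$.

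## 4 THE SMOOTHNESS THRESHOLD

We first state the criterion, then its three ingredients, and finally its meaning on the Hölder scale.

### 4.1 The criterion

Suppose that $f$ is $C^\ell$ near $0$ and $1$. Then $f$ is the sum of a $C^\ell$ function and a function $h$ with compact support in $(0,1)$. Put

$$h_j(x):=\tfrac12\big(h(x)+(-1)^jh(1-x)\big),$$

so that $h=h_\ell+h_{\ell-1}$.

**Theorem 2 (Characterization).** *Let $\ell\ge1$, and let $f$ be continuous on $[0,1]$ and $C^\ell$ near $0$ and $1$. If $\ell\le3$, assume that $f$ has bounded variation. Then $f$ has a continuum FSII of order $\ell$ if and only if*

$$\hat h_\ell(\xi)=o\big(|\xi|^{-\ell/2}\big)\quad\text{and}\quad\hat h_{\ell-1}(\xi)=o\big(|\xi|^{-(\ell-1)/2}\big)\qquad(|\xi|\to\infty).\tag{3}$$

*The limits are then given by Eq. (2).*

The proof is in Section A.6. For $f$ of bounded variation, Eq. (3) always holds at $\ell=1$, in agreement with Neyman's theorem. At $\ell=2$ it says that $dh_2$ is Rajchman.

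### 4.2 Sufficiency

**Theorem 3 (Mesh-independent bound).** *Let $k\le\ell$ and $\varepsilon>0$, and let $f$ be continuous with compact support in $\mathbb R$. For every partition with at least $\max\{2,\ell\}$ cells,*

$$\sum_{|T|=k}|\mathcal E_T(v_\pi,\ell)|\le C_{\ell,\varepsilon}\begin{cases}\sup_\xi(1+|\xi|)^{k/2}|\hat f(\xi)|,&k\ge3,\\ \sup_\xi(1+|\xi|)^{1+\varepsilon}|\hat f(\xi)|,&k=2,\\ \|f\|_{H^{1/2+\varepsilon}},&k=1.\end{cases}\tag{4}$$

*Moreover, $f$ is $(k,\ell)$-convergent with limit $\Lambda(f)$ if, respectively, $\hat f=o(|\xi|^{-k/2})$, $\hat f=o(|\xi|^{-1-\varepsilon})$, or $f\in H^{1/2+\varepsilon}$.*

*Proof sketch (full proof in Section A.2).* Take $f(x)=e^{i\xi x}$. Cells lighter than $1/\xi$ all turn the phase in the same direction, and the integral over $t$ cancels their effect. Only heavier cells can offset this rotation. There are at most $\xi$ of them, and they can offset only $O(\sqrt\xi)$ before the characteristic function decays. Each discrete derivative therefore costs $\sqrt\xi$ instead of $\xi$. A Poisson integral shows that such frequencies are rare. □

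At $k=2$ the sum over scales in this argument diverges when $\varepsilon=0$. The critical case needs a different proof.

**Theorem 4 (Pairs).** *Let $h$ be continuous, of bounded variation, and compactly supported in $(0,1)$. If $dh$ is Rajchman, then $h$ is $(2,2)$-convergent with limit $\Lambda(h)$.*

*Proof sketch (full proof in Section A.4).* We write $h$ as a mixture of majority games and group the frequencies into blocks. Most blocks contribute a summable amount. Each remaining block is controlled by the time that $X_t$ spends near the quota. After normalization, this time decays geometrically from one such block to the next, and it is small on average against a Rajchman measure. □

### 4.3 Necessity

**Theorem 5 (Resonant meshes).** *Let $h$ be bounded, Borel, and compactly supported in $(0,1)$. If $h$ is $(k,k)$-convergent, then $\hat h_k(\xi)=o(|\xi|^{-k/2})$.*

*Proof sketch (full proof in Section A.5).* We use cells of mass close to $2\pi/\xi$, detuned by a relative amount $\xi^{-1/2}$ in opposite directions inside and outside the regions. This amplifies the frequency $\xi$ by $\xi^{k/2}$. Moving mass between two further cells separates it from all other frequencies. □

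**Corollary 6 (Hölder exponents).** *(i) Every $f\in C^\alpha([0,1])$ with $\alpha>\ell/2$ has a continuum FSII of order $\ell$. (ii) This fails for every $\alpha<\ell/2$, and at $\ell=1$ also for $\alpha=1/2$. (iii) For games $f(\mu_1,\mu_2)$, convergence can fail for every $\alpha<\ell$.*

The proof is in Section A.6.

## 5 EXAMPLES

**Majority games.** For $f=\mathbb 1_{[q,1]}$ with $0<q<1$, we have $|\hat h_2(\xi)|=|\sin(\xi(q-\frac12))|/|\xi|$ up to a rapidly decaying term. By Theorem 5, the pair interactions have no continuum limit when $q\ne\frac12$, although the Shapley values do.

**ReLU games.** For $f(x)=(x-q)_+$ with $0<q<1$, both parts of $\hat h$ are $O(\xi^{-2})$. The even part has modulus $|\cos(\xi(q-\frac12))|/\xi^2$ up to a rapidly decaying term. So a continuum FSII exists if and only if $\ell\le3$.

**Cantor games.** Let $\theta>2$, and let $f$ be the distribution function of the Cantor measure of ratio $1/\theta$, placed in a compact subinterval of $(0,\frac12)$. Then $df$ and its reflection have disjoint supports, so $dh_2$ is Rajchman exactly when $df$ is. By Erdős (1939) and Salem (1943), this holds exactly when $\theta$ is not a Pisot number. Pair interactions thus exist for $\theta=5/2$ and do not exist for $\theta=3$.

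**Operator games.** In the operator game of Anonymous (2026, Def. 3), take the heat semigroup, a positive input, the zero baseline, and a nonlinear function of the solution at one point. That point value is a positive combination of the mask measures $\mu_i(S)$. Every example above therefore arises from a suitable readout.

## 6 CONCLUSION AND DISCUSSION

For games of one positive measure, order-$\ell$ interactions need $\ell/2$ derivatives. The obstruction is a resonance between $f$ and nearly equal cell masses, and Fourier decay measures it exactly.

**Limitations.** The equivalence assumes smoothness near the endpoints, although Theorem 3 does not. For $\ell\le3$ and unbounded variation, we determine the Hölder exponent but not an exact criterion. Our divergent sequences are tuned to $f$, and we make no claim of divergence on a prescribed family of grids. **Future work** could seek the criterion for several measures, where Corollary 6(iii) shows that it must be different.

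## A PROOFS

In Sections A.1 and A.3 the weights $p_c\ge0$ need not sum to one. For a scale $N>0$ put

$$L(N)=\#\{c:p_c>1/N\},\qquad D(N)=N\sum_{p_c\le1/N}p_c,\qquad\Phi(N)=L(N)+D(N)=\sum_c\min(1,Np_c).$$

The function $\Phi$ is nondecreasing, and $\Phi(N)/N$ is nonincreasing. For a frequency $\xi$ put $e_\xi(x)=e^{i\xi x}$ and

$$z_c=e^{i\xi p_c}-1,\qquad R=\sum_c|z_c|^2,\qquad Y=\sum_c\operatorname{Im}z_c,\qquad Z=1+R+|Y|.$$

Note that $\operatorname{Re}z_c=-|z_c|^2/2$ and $\mathbb Ee_\xi(X_t)=\prod_c(1+tz_c)$. We fix a smooth even probability density $\chi$ supported in $[-1,1]$ and write $\chi_b=\chi(\cdot/b)/b$. Constants $C$ never depend on the weights. Dyadic scales are $1,2,4,\dots$

### A.1 One frequency

**Lemma 7 (Oscillation in $t$).** *Let $r\ge1$, let $W$ be a polynomial divisible by $\tau^{r-1}$, and let $|T|\le k$. Then*

$$\Big|\int_0^1W(t)\prod_{c\notin T}(1+tz_c)\,dt\Big|\le C_{W,r,k}\,Z^{-r}.$$

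*Proof.* Deleting $T$ changes $Z$ by a bounded factor, so let $T=\emptyset$. The product equals $e^{itY}Q(t)$, where $Q=\prod_cq_c$ and $q_c=(1+tz_c)e^{-it\operatorname{Im}z_c}$. We have $|q_c|^2=1-\tau|z_c|^2$ and

$$q_c'=(\operatorname{Re}z_c-itz_c\operatorname{Im}z_c)\,e^{-it\operatorname{Im}z_c}.$$

So $|q_c|\le e^{-\tau|z_c|^2/2}$, and $|q_c^{(j)}|\le C_j|z_c|^2e^{-\tau|z_c|^2/2}$ for $j\ge1$. By the product rule,

$$|Q^{(j)}|\le C_j(1+R)^je^{-\tau R/2}\qquad(j\ge0).$$

Also $\int_0^1\tau^{j-1}e^{-\tau R/2}dt\le C_j(1+R)^{-j}$ for $j\ge1$. Taking absolute values thus gives the bound $C(1+R)^{-r}$.

Alternatively, integrate $e^{itY}$ by parts $r$ times. The derivatives of $WQ$ of order below $r-1$ vanish at $0$ and $1$, and the one of order $r-1$ is bounded there. Since $|W^{(r-j)}|\le C\tau^{j-1}$ for $1\le j\le r$, the estimates above give $\int|(WQ)^{(r)}|\le C$. This yields the bound $C|Y|^{-r}$. Take the smaller of the two bounds. □

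**Lemma 8 (Positive weights).** *With $L,D,\Phi$ evaluated at $N$:*

*(i) $|\xi|D/N\le2|Y|+2\sqrt{LR}$ for $|\xi|\le N$.*

*(ii) $\sum_c|z_c|\le2|Y|+3\sqrt{LR}$ for $|\xi|\le N$.*

*(iii) $\int_{-N}^N(1+R)Z^{-2}\,d\xi\le8\pi N/\Phi$.*

*Proof.* Let $0\le\xi\le N$. If $p_c\le1/N$, then $|z_c|\le\xi p_c\le2\operatorname{Im}z_c$. The other players satisfy $\sum|z_c|\le\sqrt{LR}$ by Cauchy–Schwarz. This proves (i) and (ii).

The function $(1-\sum_cz_c(\xi))^{-1}$ is bounded and holomorphic on the closed upper half-plane. For real $\xi$ it equals $(1+R/2-iY)^{-1}$, whose real part is at least $(1+R)/(2Z^2)$. At $\xi=iN$ it equals $(1+\sum_c(1-e^{-Np_c}))^{-1}\le2/\Phi$. The Poisson kernel at $iN$ is at least $1/(2\pi N)$ on $[-N,N]$, so the Poisson formula gives (iii). □

### A.2 Proof of Theorem 3 (mesh-independent bound)

Let $K_k(\xi)$ be the left side of Eq. (4) for $f=e_\xi$. By Eq. (1), $\mathcal E_T=\prod_{a\in T}z_a\int w\prod_{c\notin T}(1+tz_c)\,dt$. For $|\xi|\le N$, Lemmas 7 and 8(ii) give

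$$K_k\le C\Big(\sum_c|z_c|\Big)^kZ^{-k}\le C\big(1+(LR/Z^2)^{k/2}\big).$$

Since $R/Z^2\le1$ and $L\le\Phi$, Lemma 8(iii) gives

$$\int_{-N}^NK_1^2\le CN,\qquad\int_{-N}^NK_k\le CN\Big(1+\frac{L^{k/2}}\Phi\Big)\quad(k\ge2).\tag{5}$$

Summing over dyadic $N$ bounds $\int K_1^2(1+|\xi|)^{-1-2\varepsilon}$ and $\int K_2(1+|\xi|)^{-1-\varepsilon}$ by constants.

For $k\ge3$, put $a_N=L(N)/N$ and $r_N=\Phi(N)/N=\sum_c\min(1/N,p_c)$. Then $a_N\le r_N\le1$ and $a_N\le2(r_N-r_{2N})$. Hence, over dyadic $N$,

$$\sum_N\frac{a_N^{k/2}}{r_N}\le\sum_N\frac{a_N}{\sqrt{r_N}}\le4\sum_N\big(\sqrt{r_N}-\sqrt{r_{2N}}\big)\le4.$$

By Eq. (5), $\int K_k(1+|\xi|)^{-k/2}\le C\sum_N(N^{1-k/2}+a_N^{k/2}/r_N)\le C$.

If the right side of Eq. (4) is finite, then $\hat f\in L^1$, so Fourier inversion holds pointwise. Thus $\sum_T|\mathcal E_T|\le\frac1{2\pi}\int|\hat f|K_k$, and Eq. (4) follows, using Cauchy–Schwarz when $k=1$.

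Under the convergence hypotheses, $f*\chi_b\to f$ as $b\to0$, both uniformly and in the norm of Eq. (4). The smooth limit applies to $f*\chi_b$, and Eq. (4) bounds $A_\pi(f-f*\chi_b)$ uniformly in $\pi$. So $A_\pi(f)\to\Lambda(f)$. □

### A.3 Occupation times

Let $X_t^a=X_t-p_a\zeta_a$. Then $\partial_a\mathbb P(X_t\ge q)=\mathbb P(X_t^a<q\le X_t^a+p_a)$, and $X_t$ is an endpoint of this random interval. If $I$ is an interval of length $1/N$ and $I^*$ is its closed concentric triple, it follows that

$$\min(1,Np_a)\,\mathbb P(X_t\in I)\le N\int_{I^*}\partial_a\mathbb P(X_t\ge q)\,dq.\tag{6}$$

Define

$$O_I=\int_0^1\mathbb 1[X_t\in I]\,dt,\qquad u_N(q)=\Phi(N)\int_0^1\tau\,\mathbb P\big(q\le X_t<q+1/N\big)\,dt.$$

We call a scale $M$ *resonant* if $\Phi(M)\ge1$ and $D(M)\le\Phi(M)^{3/4}$.

**Lemma 9 (Occupation bounds).** *Let $I$ have length $1/N$.*

*(i) $\mathbb EO_I\le3/\Phi(N)$. In particular, $u_N\le1$.*

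*(ii) If $\Phi(N)\ge2$, then $\|O_I\|_2\le C/\Phi(N)$.*

*(iii) If $M\le N$ is resonant, then $\sup u_N\le C\big(\Phi(M)^{-1/4}+\Phi(M)/\Phi(N)\big)$.*

*Proof.* (i) Sum Eq. (6) over $a$, integrate in $t$, and use $\int_0^1\frac d{dt}\mathbb P(X_t\ge q)\,dt\le1$.

(ii) We have $\mathbb EO_I^2=2\int_0^1\int_0^{1-s}\mathbb P(X_t\in I,\,X_{t+s}\in I)\,dt\,ds$. Let $V$ be the set of arrivals in $(t,t+s]$, whose law does not depend on $t$. The event forces $p(V)\le1/N$. This has probability at most $e\,\mathbb Ee^{-Np(V)}\le e^{1-s\Phi/2}$. Given such a $V$, the other players are present at time $t$ independently with probability $t/(1-s)$, and they contribute at least $\Phi-1$ to $\Phi$. By (i),

$$\mathbb EO_I^2\le\frac6{\Phi-1}\int_0^1e^{1-s\Phi/2}ds\le C\Phi^{-2}.$$

(iii) Let $F=\{c:p_c\le1/M\}$ and $\phi(q)=\int_0^1\tau\,\partial_F\mathbb P(X_t\ge q)\,dt$. Sum Eq. (6) over $F$, and use (i) for the other $L(M)$ players. This gives

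$$\sup u_N\le3\sup\phi+3\Phi(M)/\Phi(N).$$

Let $J$ be any interval of length $1/M$. If $a\in F$ and $(X_t^a,X_t^a+p_a]$ meets $J$, then $X_t\in J^*$. So the mean of $\phi$ over $J$ is at most $D(M)\,\mathbb EO_{J^*}\le9\Phi(M)^{-1/4}$.

Next, $\partial_F=\frac d{dt}-\partial_{F^c}$, and $\tau\partial_c$ acts on expectations by inserting the factor $\zeta_c-t$. With $s=\sum_{c\notin F}(\zeta_c-t)$, integration by parts gives

$$\phi(q)=-\int_0^1\mathbb E\big[(1-2t+s)\,\mathbb 1[X_t\ge q]\big]\,dt.$$

Since $\|s\|_4\le C\sqrt{L(M)}$, Hölder's inequality and (i) bound the oscillation of $\phi$ on $J$ by $C\Phi(M)^{1/2}\Phi(M)^{-3/4}$. Hence $\sup\phi\le C\Phi(M)^{-1/4}$. □

**Lemma 10 (First-order terms).** *Let $g$ be continuous, of bounded variation, and compactly supported in $(0,1)$, and let $W$ be a polynomial. As $\delta\to0$, $\sum_cp_c\to1$ and $x\to0$, uniformly in $S$,*

$$\int_0^1W\,\partial_S\mathbb Eg(x+X_t)\,dt+p(S)\int_0^1W'g\,dt\longrightarrow0.$$

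*Proof.* Call $a$ pivotal if its arrival takes $x+X_t$ across $q$. The first integral equals $\int\sum_{a\in S}\mathbb E[W(U_a);\,a\text{ pivotal}]\,dg(q)$. Neyman (1982) proves that, for weights summing to one, the $\ell^1$ distance between the pivot probabilities and the weights tends to $0$ with $\delta$, uniformly for quotas in compact subsets of $(0,1)$. We apply this after normalizing the weights. Since $\operatorname{Var}X_t=O(\delta)$, the pivot time tends to $q$ in probability, with the same uniformity. The first integral is therefore $p(S)\int W\,dg+o(1)$. □

### A.4 Proof of Theorem 4 (pairs)

For weights of total mass in $[\frac12,1]$ and disjoint sets of players $S_1,S_2$, put

$$\mathcal B(g)=\int_0^1\tau^2\,\partial_{S_1}\partial_{S_2}\mathbb Eg(X_t)\,dt.$$

Fix an even Schwartz function $\kappa$ such that $0\le\hat\kappa\le1$, $\hat\kappa=1$ on $[-\frac12,\frac12]$, and $\hat\kappa=0$ outside $[-1,1]$. Let $P_N$ be the Fourier multiplier $\hat\kappa(\xi/N)$.

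**Lemma 11 (A block of scales).** *Let $N<N'$ with $\Phi(N)\ge2$ and $\Phi(N')\le4\Phi(N)$, and let $G=(P_{N'}-P_N)\mathbb 1_{[0,\infty)}$. Then, for every $q$,*

$$|\mathcal B(G(\cdot-q))|\le\frac C{\Phi(N)}+C\sum_{j\in\mathbb Z}\frac{u_N(q+j/N)^{1/3}}{(1+|j|)^2}.$$

*Proof.* Write $\Phi=\Phi(N)$. Call a player *fine* if $p_c\le1/(4N')$, and *coarse* otherwise. The number $L$ of coarse players is at most $\Phi(4N')\le16\Phi$.

*Fine derivatives become time derivatives.* Let $|\xi|\le2N'$. With $c$ running over the fine players, put

$$Q=\prod_c(1+tz_c),\qquad\psi=\sum_c\frac{z_c}{1+tz_c},\qquad\psi_j=\sum_{c\in S_j}\frac{z_c}{1+tz_c}.$$

Each summand equals $i\xi p_c\,b(t,\xi p_c)$, where $b(t,\theta)=(e^{i\theta}-1)/\big(i\theta(1-t+te^{i\theta})\big)$. For $|\theta|\le\frac12$ this function is smooth, with $|b|\ge0.9$ and $|\arg b|\le\frac14$, so $\operatorname{Re}b\ge\frac12$. Cancelling $i\xi$ shows that

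$$m_1=\psi_1/\psi,\qquad m_2=\psi_2/\psi,\qquad m_0=\partial_t\psi/\psi$$

are *tame*, by which we mean that all their derivatives in $(t,\xi/N')$ are bounded independently of the weights. If the fine players have no mass, put $m_j=0$. From $\partial_tQ=\psi Q$ we get

$$\psi_jQ=m_j\partial_tQ,\qquad\psi_1\psi_2Q=m_1m_2(\partial_t^2Q-m_0\partial_tQ).\tag{7}$$

Let $\Pi$ be the probability that the set of coarse players present is $V$, and write $\partial^E=\prod_{j\in E}\partial_{S_j}$. Then

$$\mathcal B(e_\xi)=\sum_{E\subseteq\{1,2\}}\sum_Ve^{i\xi p(V)}\int_0^1\tau^2(\partial^E\Pi)\Big(\prod_{j\notin E}\psi_j\Big)Q\,dt.$$

Insert Eq. (7) and integrate by parts. The double zeros of $\tau^2$ remove all boundary terms. We obtain a bounded number of terms of the form

$$\sum_Ve^{i\xi p(V)}\int_0^1\partial_t^r(\tau^2\partial^E\Pi)\,m\,Q\,dt,\qquad r+|E|\le2,\quad m\text{ tame}.$$

*Coarse derivatives become weights.* Let $s,s_1,s_2$ be the sums of $\zeta_c-t$ over all coarse players, those in $S_1$, and those in $S_2$. Then

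$$\tau\partial_t\Pi=s\Pi,\qquad\tau\partial_{S_j}\Pi=s_j\Pi,\qquad\tau^2\partial_{S_1}\partial_{S_2}\Pi=s_1s_2\Pi.$$

For fixed $V$, the $t$-derivatives of $s,s_1,s_2$ are bounded by $L$. It follows that $\partial_t^r(\tau^2\partial^E\Pi)=\gamma_t\Pi$ with

$$|\gamma_t|\le C\Gamma_t,\qquad\Gamma_t:=1+\tau L+s^2+s_1^2+s_2^2.$$

Each term thus equals $\int_0^1m(t,\xi)\,\mathbb E[\gamma_te_\xi(X_t)]\,dt$, and $\gamma_t$ does not depend on $\xi$.

The Schwartz function $G$ has spectrum in $[-N',N']$. Comparing both of its terms with $\mathbb 1_{[0,\infty)}$ gives $|G(x)|\le C(1+N|x|)^{-2}$. The multiplier $m(t,\xi)\hat\kappa(\xi/2N')$ has a kernel bounded by $CN'(1+N'|x|)^{-4}$, so it preserves this bound. Fourier inversion yields

$$|\mathcal B(G(\cdot-q))|\le C\,\mathbb E\int_0^1\Gamma_t\,(1+N|X_t-q|)^{-2}dt.\tag{8}$$

*One interval.* Let $I=[x,x+1/N)$ and $0<\lambda\le\frac12$. The processes $s/(1-t)$ and $s_j/(1-t)$ are martingales. At time $\lambda$ their eighth moments are at most $C(1+L\lambda)^4$. Doob's inequality and time reversal give

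$$\Big\|\sup_{\min(t,1-t)\le\lambda}\Gamma_t\Big\|_4\le C(1+\Phi\lambda).$$

By Lemma 9(ii), these times contribute at most $C(\Phi^{-1}+\lambda)$ to $\mathbb E\int\Gamma_t\mathbb 1[X_t\in I]\,dt$.

Let $O'$ be the time spent in $I$ during $[\lambda,1-\lambda]$. Then $\mathbb EO'\le2u_N(x)/(\lambda\Phi)$. The remaining times contribute at most

$$\|\sup\nolimits_t\Gamma_t\|_4\,\|O'\|_{4/3}\le C\Phi\,\|O'\|_1^{1/2}\|O'\|_2^{1/2}\le C\big(u_N(x)/\lambda\big)^{1/2}.$$

If $u_N(x)=0$ there is nothing to bound. Otherwise take $\lambda=u_N(x)^{1/3}/2$. Summing over $x=q+j/N$ in Eq. (8) proves the lemma. □

We use one standard fact. If $\rho$ is Rajchman and $\varphi\in L^1(|\rho|)$, then $\varphi\rho$ is Rajchman, because trigonometric polynomials are dense in $L^1(|\rho|)$. In particular, $|\rho|$ is Rajchman.

**Proposition 12 (The rough part is negligible).** *Let $g$ be continuous, compactly supported and of bounded variation, with $\rho=dg$ Rajchman. Put $g_b=g-g*\chi_b$. Then*

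$$\lim_{b\to0}\ \limsup_{\delta\to0}\ \sup|\mathcal B(g_b(x+\cdot))|=0,$$

*where the supremum is over $x$, $S_1$, $S_2$ and all weights of mesh at most $\delta$.*

*Proof.* Constants may depend on the total variation of $\rho$. All bounds below are translation invariant, so let $x=0$. The measure $\rho_b=dg_b$ satisfies $\|\hat\rho_b\|_\infty\to0$ as $b\to0$. Also $|\rho_b|\le\sigma:=|\rho|+|\rho|*\chi_b$, and $|\hat\sigma|\le2\big|\widehat{|\rho|}\big|$.

Lemma 7 with $r=3$ and Lemma 8(ii) give

$$|\mathcal B(e_\xi)|\le CZ^{-1}\big(1+L(N)R/Z^2\big),\qquad|\xi|\le N.\tag{9}$$

Fix $0<\eta<\frac12$ and $\delta\le\frac14$. Let $N_0$ be the first dyadic scale with $\Phi(N_0)\le\eta N_0$. Since $\Phi(N)\ge N/2$ for $N\le1/\delta$, we have $\Phi(N_0)\ge1/(2\delta)$.

*Low frequencies.* By Eq. (9), Lemma 8(iii) and Cauchy–Schwarz,

$$\int_{N/4\le|\xi|\le N}\frac{|\mathcal B(e_\xi)|}{|\xi|}\,d\xi\le C\big(\Phi^{-1/2}+L/\Phi\big).\tag{10}$$

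For dyadic $N\le N_0$ we have $\Phi(N)\ge\eta N/2$. Moreover, $\sum_NL(N)/N\le2\sum_cp_c\le2$, and $|\mathcal B(e_\xi)|\le\xi^2$ covers $|\xi|\le1$. Since $\hat g_b=\hat\rho_b/(i\xi)$, we get

$$|\mathcal B(P_{N_0}g_b)|\le C\|\hat\rho_b\|_\infty/\eta.$$

*Blocks.* The functional $\mathcal B$ is a finite combination of point evaluations, and $P_Ng_b\to g_b$ pointwise. It remains to bound $\sum_{N_0<N\le N_1}\mathcal B((P_N-P_{N/2})g_b)$ uniformly in $N_1$. Let block $i$ consist of the dyadic scales in this range with $2^i\le\Phi(N)<2^{i+1}$. It is empty unless $2^i>1/(4\delta)$.

*Blocks without a resonant scale.* At each scale $N$ of such a block, $D>\Phi^{3/4}$. Lemma 8(i) then gives $Z\ge\Phi^{1/2}/C$ on $N/4\le|\xi|\le N$. By Eq. (9) and Lemma 8(iii), the left side of Eq. (10) is at most $C2^{-i/2}$. Since $\Phi(N)-\Phi(N/2)\ge D(N)/2$, the block has at most $C2^{i/4}$ scales. All these blocks together contribute at most $C\sum_i2^{-i/4}\le C\delta^{1/4}$.

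*The other blocks.* Number them $r=1,2,\dots$ in increasing order. For the $r$-th, let $N$ be half its first scale and $N'$ its last scale. Lemma 11 applies, and the block contributes $\int\mathcal B(G(\cdot-q))\,\rho_b(dq)$. We bound $u_N$ in two ways.

First, for $r\ge2$ choose a resonant scale $M$ in the block numbered $\lfloor r/2\rfloor$. Then $\Phi(M)^{-1}$ and $\Phi(M)/\Phi(N)$ are both at most $C2^{-r/2}$. Lemma 9 gives $\sup u_N\le C2^{-r/8}$, which also holds for $r=1$.

Second, majorize $\mathbb 1_{[0,1]}$ by an integrable function with spectrum in $[-1,1]$, such as a multiple of the Fejér kernel, and rescale by $N$. Fourier inversion and Lemma 7 with $W=\tau$ give, for every $y$,

$$\int u_N(q+y)\,\sigma(dq)\le C\,\frac{\Phi(N)}N\int_{-N}^N\frac{|\hat\sigma|}{Z^2}\,d\xi\le C\omega(\eta),\qquad\omega(\eta):=\eta^{1/2}+\sup_{|\xi|\ge\eta^{-1/2}}\big|\widehat{|\rho|}(\xi)\big|.$$

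The last step uses $\Phi(N)/N\le\eta$ on $|\xi|<\eta^{-1/2}$, and Lemma 8(iii) elsewhere.

Lemma 11 and Hölder's inequality now give, in total,

$$|\mathcal B(g_b)|\le C\|\hat\rho_b\|_\infty/\eta+C\delta^{1/4}+C\sum_{r\ge1}\min\big(\omega(\eta),2^{-r/8}\big)^{1/3}.$$

Let $\delta\to0$, then $b\to0$, then $\eta\to0$. Since $|\rho|$ is Rajchman, $\omega(\eta)\to0$. □

*Proof of Theorem 4.* Write $h(x)=x(1-x)g(x)$. Then $g$ satisfies the hypotheses of Proposition 12. Put $h^b(x)=x(1-x)g_b(x)$, with $b$ small enough that the support lies in $(0,1)$. The function $h-h^b$ is smooth, and $h^b\to0$ uniformly. So it suffices to show that $\lim_{b\to0}\limsup_{\delta\to0}|A_\pi(h^b)|=0$.

We have $X_t(1-X_t)=\sum_{c\ne d}p_cp_d\zeta_c(1-\zeta_d)$. The multilinear extension of $\mathbb Eh^b(X_t)$ is therefore

$$\sum_{c\ne d}p_cp_d\,t_c(1-t_d)\,\mathbb Eg_b(p_c+X^{cd}),$$

where $X^{cd}$ omits $c$ and $d$. Apply $\partial_{S_1}\partial_{S_2}$ and integrate against $w_2^{(2)}=6\tau$. For each pair $c,d$ there are three kinds of terms:

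- If both derivatives fall on the expectation, we get $6\mathcal B(g_b(p_c+\cdot))$ for the remaining players, and Proposition 12 applies.
- If exactly one does, Lemma 10 bounds the term by $C\|g_b\|_\infty+o(1)$ as $\delta\to0$, uniformly in $c,d$.
- If neither does, the term is at most $C\|g_b\|_\infty$.

Since $\sum_{c\ne d}p_cp_d\le1$, the claim follows. □

### A.5 Proof of Theorem 5 (resonant meshes)

**Lemma 13 (Parity).** *If $f(1-x)=(-1)^{\ell-1}f(x)$, then $\mathcal E_T(v_\pi,\ell)=0$ for $|T|=\ell$, and $\mathcal E_T(v_\pi,\ell)=\mathcal E_T(v_\pi,\ell-1)$ for $1\le|T|<\ell$.*

*Proof.* Reflecting $f$ replaces each $t_c$ by $1-t_c$ in the multilinear extension. Since $w_\ell^{(\ell)}$ is symmetric, Eq. (1) shows that this multiplies the top coefficients by $(-1)^\ell$. So they vanish. The least-squares minimizer of order $\ell$ then has order $\ell-1$ and is also the minimizer at that order. □

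By Lemma 13 we may assume $h=h_k$. Put $H(x)=h(\frac12+x)$, so that $i^k\hat H$ is real. Suppose that $|\hat H(\eta_j)|\ge c_0\eta_j^{-k/2}$ for some $c_0>0$ and $\eta_j\to\infty$. Divide $\Omega$ into $S_0,S_1,\dots,S_k$ of equal mass. We prove the following claim.

> There is $c_1>0$ such that every partition $\pi_0$ refining $\{S_0,\dots,S_k\}$ has two refinements whose values $A_\pi(h)$ differ by at least $c_1$.

The claim implies the theorem. Given the $r$-th partition of a sequence, refine it to mesh at most $2^{-r}$ and apply the claim. One of the two refinements changes the value by at least $c_1/2$, and we take it as the next partition. This admissible sequence diverges.

*Step 1: peak frequencies.* Let $\xi_j$ maximize $|\hat H(\xi)|(1+|\xi-\eta_j|)^{-k}$. Then $|\hat H(\xi_j)|\ge|\hat H(\eta_j)|$. Since $\hat H$ is bounded, $|\xi_j-\eta_j|=O(\eta_j^{1/2})$. Therefore

$$\liminf_j\xi_j^{k/2}|\hat H(\xi_j)|\ge c_0.\tag{11}$$

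By maximality, the real functions $a_j(u)=\hat H(\xi_j+u)/\hat H(\xi_j)$ satisfy $|a_j(u)|\le(1+|u|)^k$. They are Fourier transforms of functions supported in $\operatorname{supp}H$. So $a_j=\frac1{2\pi}a_j*\hat\varphi$ for a fixed smooth cutoff $\varphi$, which makes them locally equicontinuous. Along a subsequence, $a_j\to a$ locally uniformly and as tempered distributions. Thus $a=\hat\Theta$ for a distribution $\Theta$ with compact support in $(-\frac12,\frac12)$. Since $a(0)=1$, we have $\Theta\ne0$.

*Step 2: detuned partitions.* Fix $y\in\mathbb R$, and let $b>0$ be less than a quarter of the mass of some cell of $\pi_0$ in $S_0$. Put $\nu=\xi_j/2\pi$. Choose $b_j\ge b$ with $b_j\to b$ such that, for $m=1-2b_j$, the number $n=(\xi_jm-y)/2\pi$ is an integer. From the chosen cell, cut out two *special* cells of masses $b_j+s$ and $b_j-s$, where $|s|\le b$.

Let $m_i$ be the positive masses of what remains of the cells of $\pi_0$. Cells of mass zero are null players and stay as they are. Put $\beta_i=1$ on $S_1,\dots,S_k$. On $S_0$, let $\beta_i$ be the constant for which $\sum_im_i\beta_i=0$. Split the $i$-th piece into $n_i$ *ordinary* cells of equal mass, where

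$$n_i=m_i(\nu-\beta_i\sqrt\nu)+O(1),\qquad\sum_in_i=n.$$

Call the resulting partition $\pi_j(s)$. In Steps 2 to 4, asymptotics are as $j\to\infty$ with $\pi_0,b,y$ fixed.

*Step 3: isolating the peak.* Let $X_t'$ be the mass of the ordinary cells present, and put

$$\mathcal M_j(g)=\int_0^1\tau w\,\partial_{S_1}\cdots\partial_{S_k}\mathbb Eg(X_t'-m/2)\,dt.$$

The special cells contribute $-b_j$, $s$, $-s$ or $b_j$ to $X_t-\frac12$. The middle two cases have probability $\tau$ each. So

$$A_{\pi_j(s)}(h)=C_j+\mathcal M_j(H(\cdot+s))+\mathcal M_j(H(\cdot-s)),$$

where $C_j$ does not depend on $s$ and all terms are $O(\nu^k)$. Integrate against $\cos(\xi_js)\chi_b(s)$. This function has $L^1$ norm at most $1$, and its integral $\hat\chi(b\xi_j)$ decays faster than every power of $\nu$. Its convolution with $H$ is smooth with compact support, so Fourier inversion gives

$$\sup_s\big|A_{\pi_j(s)}(h)-A_{\pi_j(0)}(h)\big|\ge\frac1\pi\Big|\operatorname{Re}\Big(\hat H(\xi_j)\int a_j(u)\hat\chi(bu)\,\mathcal M_j(e_{\xi_j+u})\,du\Big)\Big|-o(1).\tag{12}$$

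*Step 4: amplification.* At the frequency $\xi_j+u$, an ordinary cell has $z_c=e^{i\theta_c}-1$ with $\theta_c=(\xi_j+u)p_c-2\pi$. For fixed $u$,

$$\theta_c=2\pi\beta_i\nu^{-1/2}+O(\nu^{-1}),\qquad\sum_c\theta_c=y+um,\qquad\sum_c\theta_c^2\to\gamma_b:=4\pi^2\lim_j\sum_im_i\beta_i^2.$$

The number $\gamma_b$ depends only on $k$ and $b$, and it has a finite limit $\gamma_0$ as $b\to0$. From $\log(1+tz_c)=it\theta_c-\tau\theta_c^2/2+O(|\theta_c|^3)$ we obtain, uniformly in $t$,

$$(-1)^ne^{-i(\xi_j+u)m/2}\prod_c(1+tz_c)\longrightarrow e^{i(t-1/2)(y+(1-2b)u)-\gamma_b\tau/2}.$$

Each derivative $\partial_{S_l}$ contributes the factor

$$\sum_{c\in S_l}\frac{z_c}{1+tz_c}=\frac{2\pi i\sqrt\nu}{k+1}+O(1).$$

For all real $u$ we also have $|\mathcal M_j(e_{\xi_j+u})|\le(\sum_c|\theta_c|)^k=O\big((\sqrt\nu+|u|)^k\big)$. By dominated convergence, the expression inside the real part in Eq. (12) equals

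$$(-1)^n\,i^k\hat H(\xi_j)\Big(\frac{2\pi\sqrt\nu}{k+1}\Big)^k\big(J(b)+o(1)\big),\tag{13}$$

where, with $V_b(t-\frac12):=\tau w(t)e^{-\gamma_b\tau/2}$,

$$J(b)=\int a(u)\hat\chi(bu)\int_{-1/2}^{1/2}V_b(x)e^{ix(y+(1-2b)u)}\,dx\,du.$$

Since $V_b$ is even, $J(b)$ is real. So the leading term of Eq. (13) is real.

*Step 5: a bound independent of $\pi_0$.* By Fourier inversion,

$$J(b)=2\pi\int_{-1/2}^{1/2}V_b(x)e^{ixy}\,(\Theta*\chi_b)\big((1-2b)x\big)\,dx\ \xrightarrow[b\to0]{}\ J_0:=2\pi\langle\Theta,V_0e_y\rangle.$$

The function $V_0$ is smooth and positive near the support of $\Theta$, so $V_0\Theta\ne0$. Hence there is a $y$, independent of $\pi_0$, with $J_0\ne0$. Given $\pi_0$, choose $b$ so small that $|J(b)|\ge|J_0|/2$, and then take $j$ large. Eqs. (11)–(13) prove the claim, with $c_1$ depending only on $c_0$, $k$ and $J_0$. □

Arbitrary further refinements can be inserted before each use of the claim. The divergent sequence can therefore be made separating, as the classical definition of the asymptotic value requires.

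### A.6 Proofs of Theorem 2 and Corollary 6

*Proof of Theorem 2.* The $C^\ell$ part of $f$ is covered by the smooth limit, so we consider $h$. For $j\in\{\ell-1,\ell\}$ with $j\ge1$, we have

$$\hat h_j=o(|\xi|^{-j/2})\ \Longrightarrow\ h_j\text{ has a continuum FSII of order }j,\text{ with the limits of Eq. (2)}.\tag{14}$$

For $j\ge3$, the decay implies the hypothesis of Theorem 3 at every $k\le j$, with $\varepsilon=\frac14$. For $j\le2$, the function $h_j$ has bounded variation. Then Lemma 10 covers $k=1$ and Theorem 4 covers $k=2$.

By Lemma 13, $h_{\ell-1}$ has a continuum FSII of order $\ell$ if and only if it has one of order $\ell-1$, the latter being vacuous at $\ell=1$. So Eq. (3) is sufficient. To identify the limits, apply Lemma 13 to smooth functions of the parity of $h_{\ell-1}$. On these, Eq. (2) vanishes for $k=\ell$ and agrees at maximum orders $\ell$ and $\ell-1$ for $k<\ell$. Uniform approximation extends this to $h_{\ell-1}$.

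Conversely, let $h$ have a continuum FSII of order $\ell$. Theorem 5 gives the first condition of Eq. (3). By Eq. (14), $h_\ell$ has a continuum FSII of order $\ell$, and hence so does $h_{\ell-1}=h-h_\ell$. If $\ell\ge2$, Lemma 13 makes $h_{\ell-1}$ $(\ell-1,\ell-1)$-convergent, and Theorem 5 gives the second condition. If $\ell=1$, the second condition is the Riemann–Lebesgue lemma. □

*Proof of Corollary 6.* (i) Extend $f$ to a compactly supported $C^\alpha$ function on $\mathbb R$. Then $\hat f=O(|\xi|^{-\alpha})$, and $f\in H^s$ for all $s<\alpha$. Theorem 3 applies at every $k\le\ell$.

(ii) Let

$$h(\tfrac12+x)=\chi_{1/4}(x)\sum_{j\ge1}2^{-j\ell/2}\cos(2^jx-\ell\pi/2).$$

This Weierstrass function lies in $C^\alpha$ for every $\alpha<\ell/2$, and in $C^{1/2}$ when $\ell=1$. It satisfies $h=h_\ell$ and $2^{j\ell/2}|\hat h(2^j)|\to\frac12$. By Theorem 5 it is not $(\ell,\ell)$-convergent.

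(iii) Take mutually singular $\mu_1,\mu_2$, disjoint regions $S_1,\dots,S_\ell$ with $\mu_1(S_j)>0=\mu_2(S_j)$, and a sequence $(\pi_r)$ that is admissible for both measures. The functions $\xi^{-\alpha}e^{i\xi(x_1-x_2)}$, $\xi\ge1$, are bounded in $C^\alpha([0,1]^2)$. By Anonymous (2026, Thm. 7(ii)), the top-order sums of a smooth $f$ converge to $\int_0^1D^\ell f(t\mathbf 1)[\mu(S_1),\dots,\mu(S_\ell)]\,w\,dt$, where $\mu=(\mu_1,\mu_2)$. For our functions this equals $i^\ell\xi^{\ell-\alpha}\prod_j\mu_1(S_j)$, which is unbounded in $\xi$. So the bounded functionals $A_{\pi_r}$ on $C^\alpha([0,1]^2)$ have unbounded norms. By the Banach–Steinhaus theorem, $A_{\pi_r}(f)$ is unbounded for some real $f\in C^\alpha([0,1]^2)$. □
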